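# Transient frequency control can shrink the basin of attraction of a power network exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed barrier controller of Zhang and Cortés keeps bus frequencies in a safe band and preserves the global stability of the linearized swing equations. This paper shows how badly the second property can fail for sinusoidal power flows. We consider a complete lossless network of $n$ identical buses, half generators and half loads, at any positive loading below the transfer limit. If the inertia is below a bound of order $n^{-2}$, almost every uncontrolled trajectory converges to the operating point. With the controller at every bus and a narrow common band, only an exponentially small fraction of the safe initial states does. For sufficiently light loading, we find the exact exponent in the narrow-band limit. We also construct almost globally stable trees, with half of the buses controlled, on which every controller that enforces the band has an exponentially small basin.

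## I. Introduction

After a severe contingency, a power network must keep its frequencies within limits and return to synchronism. Zhang and Cortés [1] meet both requirements for linearized power flows. Their controller is idle near the nominal frequency, only removes energy, and preserves global asymptotic stability. They observe that it also keeps frequencies safe under nonlinear flows, and they simulate it in that setting. Because the controller only dissipates, one might expect it to preserve almost global stability whenever the nonlinear network has that property. We show that it can instead destroy all but an exponentially small part of the basin of attraction.

*Literature review.* The journal version [2] of [1] proves convergence for sinusoidal flows inside an energy sublevel set on which all line angles are at most $\pi/2$. Later designs use prediction [3], learning [4] or local dynamic filters [5]. To our knowledge, no earlier work bounds the closed-loop basin from above. It is known that barrier-based safety filters [6] can create spurious equilibria, limit cycles and unbounded trajectories [7], [8]. The filter studied here creates no new equilibrium and respects the energy function of the plant. We measure its effect by basin stability, as Menck et al. [9] do for uncontrolled grids.

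The comparison also requires a global result for the uncontrolled network. For the first-order Kuramoto model, Ha and Ryoo [10] prove phase locking from almost every initial state when the coupling exceeds $1.6n$ times the spread of the natural frequencies. They state the conjecture that the factor $1.6n$ can be replaced by one. For the model with inertia, the conditions in [11] depend on the initial coherence. These conditions cover typical random angles only for loadings of order $1/n$, whereas the loss we describe needs loadings above $1/\sqrt n$.

*Statement of contributions.* We consider lossless networks with constant balanced injections, and initial states with random angles and safe frequencies.

1. For fully controlled networks with nonzero injections and a narrow common band, we bound the basin stability in terms of loading and connectivity (Theorem IV.3). A finite-horizon version allows unequal bands.
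2. For the complete network with injections $\pm\nu$ and sufficiently small inertia, we prove almost global stability without control up to the transfer limit $\nu=1/2$. With control and a narrow band, the basin stability is at most $e^{-n(I(\nu)-o(1))}$, for an explicit $I(\nu)\ge\nu^2$. For sufficiently small $\nu$ this exponent is exact (Theorem V.5).
3. For a family of trees with half of the buses controlled, we show that no controller, even a centralized one, avoids an exponential loss (Theorem VI.1).

These results contradict no theorem of [1] or [2]. They show that the local guarantee of [2] cannot in general be extended to a global one like that of [1].

## II. Preliminaries

This section fixes notation and gives two elementary estimates.

*1) Notation.* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\imath=\sqrt{-1}$. Angles along a trajectory are lifted continuously to $\mathbb R$. We write $\langle x_i\rangle=\frac1n\sum_{i=1}^n x_i$ and define the order parameter by $Re^{\imath\psi}=\langle e^{\imath\theta_i}\rangle$, with $R\ge0$. Matrix norms are spectral, and null sets are Lebesgue null.

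*2) Random angles.* Let
$$L(\kappa)=\log\frac1{2\pi}\int_0^{2\pi}e^{\kappa\cos x}dx,\qquad I(r)=\sup_{\kappa\ge0}\{\kappa r-L(\kappa)\}.$$
The function $I$ is continuous on $[0,1)$ and $I(r)=r^2+O(r^4)$. Comparing power series gives $L(\kappa)\le\kappa^2/4$, so $I(r)\ge r^2$.

**Lemma II.1** *(Tail of two phasor sums).* Let $\theta$ be uniform on $\mathbb T^n$, let $c_j\ge0$ be not all zero, and let $\mathcal S\subseteq\{1,\dots,n\}$. Set
$$A=\Big|\sum_{j\in\mathcal S}c_je^{\imath\theta_j}\Big|+\Big|\sum_{j\notin\mathcal S}c_je^{\imath\theta_j}\Big|.$$
For $r>0$, one has $\mathbb P(A\ge r)\le16\exp\big(-r^2/(2\sum_jc_j^2)\big)$. If every $c_j=1/n$, then $\mathbb P(A\ge r)\le k^2e^{-nI(r\cos(\pi/k))}$ for every integer $k\ge3$.

*Proof.* Project each sum on the nearest of $k$ equally spaced directions. If $A\ge r$, then one of $k^2$ random variables, each distributed as $\sum_jc_j\cos\theta_j$, is at least $r\cos(\pi/k)$. Chernoff's bound gives the second claim. With $k=4$ and $L(\kappa)\le\kappa^2/4$, it gives the first. ∎

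*3) Overdamped linear equations.*

**Lemma II.2** *(Liouville formula with small inertia).* Let $K(t)$ be a continuous $k\times k$ matrix with $\|K(t)\|\le2$, and let $0<M\le1/10$. The solution of $M\ddot X+\dot X=KX$, $X(0)=\mathrm{Id}$, $\dot X(0)=0$, is invertible for all $t\ge0$, and
$$\Big|\log\det X(t)-\int_0^t\operatorname{tr}K\Big|\le kM(4+16t).$$
If $k=1$, then $y/X$ is bounded for every solution $y$ of the same differential equation.

*Proof.* While $X$ is invertible, $P=\dot XX^{-1}$ satisfies
$$M\dot P+P=K-MP^2,\qquad P(0)=0.$$
As long as $\|P\|\le4$, variation of constants gives $\|P\|\le2+16M<4$. Hence $\|P\|<4$ throughout, and $\det X=\exp\int_0^t\operatorname{tr}P$ never vanishes. Taking traces in the equation for $P$ and integrating gives the estimate. For $k=1$, the Wronskian identity gives $\frac d{dt}(y/X)=\dot y(0)e^{-t/M}X^{-2}$. This is integrable because $X^{-2}\le e^{8t}$. ∎

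## III. Problem statement

This section describes the network, the controller and the quantity to be bounded.

### A. Power network model

The buses $1,\dots,n$ form a connected graph with susceptances $b_{ij}=b_{ji}\ge0$, and obey
$$\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=-E_i\omega_i+z_i(\theta)+u_i,\qquad z_i(\theta)=p_i-\sum_jb_{ij}\sin(\theta_i-\theta_j).\tag{1}$$
Here $M_i,E_i>0$, the injections are constant with $\sum_ip_i=0$, and $u_i\equiv0$ outside a set $\mathfrak C$ of controlled buses. The entries $b_{ii}$ do not affect (1) and are zero unless stated otherwise. States that differ by a common rotation of the angles are identified.

The *open loop* is (1) with $u\equiv0$. The *operating point* is a given equilibrium with all line angles in $(-\pi/2,\pi/2)$. Such an equilibrium is asymptotically stable. We call the system *almost globally stable* if the operating point attracts all initial states outside a null set.

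Each controlled bus has a safe band $[-\bar\omega_i,\bar\omega_i]$, a threshold $\omega_i^{\rm thr}\in(0,\bar\omega_i)$ and a gain $\gamma_i>0$. Define
$$\phi_i(\omega)=\gamma_i\frac{\bar\omega_i-\omega}{\omega-\omega_i^{\rm thr}}\ \text{ if }\omega>\omega_i^{\rm thr},\qquad \phi_i(\omega)=+\infty\ \text{ otherwise}.$$
The controller of [1], [2], with linear class-$\mathcal K$ functions, produces the *closed loop*
$$M_i\dot\omega_i=\max\big\{-\phi_i(-\omega_i),\ \min\{z_i-E_i\omega_i,\ \phi_i(\omega_i)\}\big\},\qquad i\in\mathfrak C.\tag{2}$$
This vector field is locally Lipschitz [2, Prop. 5.1]. One reads from (2) that each band is invariant, that $\omega_iu_i\le0$, and that $u_i=0$ when $|\omega_i|\le\omega_i^{\rm thr}$. Since $z$ is bounded, frequencies are bounded along every open-loop or closed-loop trajectory.

### B. Basin stability

Unless stated otherwise, the band is common: $\bar\omega_i=\bar\omega$ for all $i$. An initial state is *safe* if it lies in $\mathbb T^n\times\prod_{i=1}^n[-\bar\omega_i,\bar\omega_i]$, and probabilities refer to the uniform distribution on this set. The *basin stability* $\mathcal B$ is the probability that the closed loop converges to the operating point. Our goal is to determine how small $\mathcal B$ can be when the open loop is almost globally stable.

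The following standard argument reduces convergence to boundedness. We write $Dz$ for the Jacobian of $z$, which is symmetric.

**Lemma III.1** *(Convergence criterion).* Suppose that there are finitely many equilibria, and that $Dz$ has a positive eigenvalue at each one other than the operating point. Then, in open or closed loop and outside a null set of initial states, every trajectory along which $p^T\theta$ is bounded converges to the operating point.

*Proof.* The energy
$$V=\tfrac12\sum_iM_i\omega_i^2-p^T\theta-\sum_{i<j}b_{ij}\cos(\theta_i-\theta_j)$$
satisfies $\dot V\le-\sum_iE_i\omega_i^2$. If $p^T\theta$ is bounded, then $\omega$ is square integrable and has bounded derivative, so $\omega\to0$. The limit set is connected and invariant, and is therefore a single equilibrium.

The controller vanishes near every equilibrium. Where $Dz$ has a positive eigenvalue, $\operatorname{diag}(s^2M_i+sE_i)-Dz$ is singular for some $s>0$, so the linearization has a positive eigenvalue. By the center-stable manifold theorem [12, Thm. III.7], the orbits that stay near such a point lie on a submanifold of positive codimension. The flow maps are locally bi-Lipschitz, so the preimages of this submanifold at integer times form a null set. ∎

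## IV. Loss of synchronism at saturated frequencies

This section identifies the mechanism behind the loss. While a controller is active, the right-hand side of (2) does not depend on the angles, so its bus feels no synchronizing force. Throughout the section, all buses are controlled and the initial state is safe.

### A. Free rotation

**Lemma IV.1** *(Approach to the edge of the band).* Let $\sigma\in\{\pm1\}$ and $\eta>0$. If $\sigma z_i\ge E_i\bar\omega_i+\eta$ on $[t_0,t_1]$, then on this interval
$$0\le\bar\omega_i-\sigma\omega_i(t)\le2\bar\omega_i\exp\Big(-\frac{\min\{\eta,\gamma_i\}}{2M_i\bar\omega_i}(t-t_0)\Big).$$

*Proof.* By symmetry take $\sigma=1$. Inside the band, (2) gives
$$M_i\dot\omega_i\ge\min\{\eta,\phi_i(\omega_i)\}\ge\min\{\eta,\gamma_i\}\frac{\bar\omega_i-\omega_i}{2\bar\omega_i}.$$
Grönwall's inequality completes the proof. ∎

Assume now that every $p_i\ne0$. Let $\sigma_i=\operatorname{sign}p_i$, and let $C_i=\sum_jb_{ij}$ be the total line capacity at bus $i$. For $\delta\in(0,1/2)$, call the bands *$\delta$-narrow* if
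$$E_i\bar\omega_i+C_i\Lambda\le\frac{\delta|p_i|}2\ \text{ for all }i,\qquad\text{where }\ \Lambda=\max_j\frac{4M_j\bar\omega_j^2}{\min\{\gamma_j,\delta|p_j|/2\}}.\tag{3}$$
For fixed gains, all sufficiently small bands satisfy (3). Define the *free rotation* $\vartheta_i(t)=\theta_i(0)+\sigma_i\bar\omega_it$, and set $F_i(t)=|\sum_jb_{ij}e^{\imath\vartheta_j(t)}|$.

**Proposition IV.2** *(Persistence of free rotation).* Let the bands be $\delta$-narrow, and possibly unequal. If $F_i<(1-\delta)|p_i|$ on $[0,T]$ for all $i$, then on $[0,T]$
$$\sigma_iz_i>E_i\bar\omega_i+\delta|p_i|/2\quad\text{and}\quad|\theta_i-\vartheta_i|\le\Lambda\qquad\text{for all }i.\tag{4}$$

*Proof.* Whenever the second inequality holds at all buses, so does the first, because
$$\sigma_iz_i\ge|p_i|-\Big|\sum_jb_{ij}e^{\imath\theta_j}\Big|\ge|p_i|-F_i-C_i\Lambda>E_i\bar\omega_i+\delta|p_i|/2.$$
In particular, (4) holds at $t=0$. Conversely, if the first inequality holds at all buses on $[0,t)$, then integrating Lemma IV.1 with $\eta=\delta|p_i|/2$ gives the second on $[0,t]$. Hence the first inequality has no first time of failure, and both hold on $[0,T]$. ∎

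### B. Bound in terms of loading and connectivity

**Theorem IV.3** *(Upper bound on basin stability).* Let all buses be controlled, all injections nonzero and the bands $\delta$-narrow. Set
$$Q=16\sum_{i=1}^n\exp\Big(-\frac{(1-2\delta)^2p_i^2}{2\sum_jb_{ij}^2}\Big),\qquad\rho=\min_i\frac{|p_i|}{C_i}.$$

(i) For a common band, (4) holds for all $t\ge0$ with probability at least $1-Q$. In particular, $\mathcal B\le Q$.

(ii) For arbitrary bands $\bar\omega_i\le\bar\omega$, (4) holds on $[0,T]$ with probability at least $1-\big(1+\bar\omega T/(\delta\rho)\big)Q$.

*Proof.* With a common band, the free rotation turns the generators rigidly one way and the loads rigidly the other way. Thus, for all $t$,
$$F_i(t)\le\Big|\sum_{p_j>0}b_{ij}e^{\imath\theta_j(0)}\Big|+\Big|\sum_{p_j<0}b_{ij}e^{\imath\theta_j(0)}\Big|.\tag{5}$$
Lemma II.1, a union bound and Proposition IV.2 give (i).

For (ii), note that $\vartheta(t)$ is uniform on $\mathbb T^n$ for each $t$. At a fixed time, the probability that some $F_i\ge(1-2\delta)|p_i|$ is therefore at most $Q$. Each $F_i$ is $C_i\bar\omega$-Lipschitz, so it suffices to exclude this event at the multiples of $\delta\rho/\bar\omega$ in $[0,T]$. ∎

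On the event in (i), every generator slips against every load forever, although all frequencies are safe. Since $\phi_i(\sigma_i\omega_i)\to0$, every controller eventually stays on. If each bus has at least $d$ lines, all of equal susceptance, then $Q\le16n\,e^{-(1-2\delta)^2\rho^2d/2}$. At a fixed relative loading, better connectivity thus lowers the bound on $\mathcal B$.

**Remark IV.4** *(Other barrier filters).* Apart from invariance of the bands, this section uses the controller only through Lemma IV.1. It therefore covers all Lipschitz class-$\mathcal K$ functions with $|\alpha_i(s)|\ge\gamma_i|s|$. It also covers the standard filter [6] given by $\phi_i(\omega)=k_i(\bar\omega_i-\omega)$, with $\gamma_i=2k_i\bar\omega_i$ in (3). •

## V. Basin of the complete network

This section shows that the loss in Theorem IV.3 can be due entirely to the controller, and determines its size. Let $n\ge4$ be even. The network $\mathcal K_n(\nu,M)$ has
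$$b_{ij}=1/n\ \text{ for all }i,j\ (\text{including }i=j),\qquad E_i=1,\qquad M_i=M,\qquad p_i=\sigma_i\nu,$$
with $\sigma_i=1$ for half of the buses and $\sigma_i=-1$ for the rest. We call these halves the two *groups*. The lines between them can carry at most $n/4$, so there is no equilibrium for $\nu>1/2$. We take $\nu\in(0,1/2)$ and write $\mu=1-2\nu$. In closed loop, all buses are controlled with the same band, threshold and gain $\gamma$.

Let $h_i=\frac1n\sum_k\cos(\theta_i-\theta_k)=R\cos(\theta_i-\psi)$. Then
$$z_i=\sigma_i\nu-R\sin(\theta_i-\psi),\qquad\langle h_i\rangle=R^2,\qquad\partial z_i/\partial\theta_i=1/n-h_i.\tag{6}$$
Also $\|Dz\|\le1$, because $-Dz$ is a Laplacian with weights in $[-1/n,1/n]$. For any $d\equiv\theta_i-\theta_j\pmod{2\pi}$,
$$z_i-z_j=p_i-p_j-2\sin\frac d2\cdot\frac1n\sum_k\cos\Big(\theta_j+\frac d2-\theta_k\Big).\tag{7}$$

### A. Equilibria and cohesion

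**Lemma V.1** *(Equilibria).* The network $\mathcal K_n(\nu,M)$ satisfies the hypotheses of Lemma III.1.

*Proof.* At an equilibrium, (6) gives $R\ge\nu$ and $h_i=\pm\sqrt{R^2-\nu^2}$. Hence $R^2=(k/n)\sqrt{R^2-\nu^2}$ for an integer $1\le k\le n$. This forces $R>\nu$ and leaves finitely many equilibria.

If some $h_i<0$, then $\partial z_i/\partial\theta_i>0$. Otherwise each group sits at a single angle, and the separation $x\in(0,\pi)$ satisfies $\sin x=2\nu$. The acute solution is the operating point. At the obtuse one, $\sigma^TDz\,\sigma=-n\cos x>0$. ∎

Part (ii) of the next result adapts the classical invariant-arc argument [13].

**Lemma V.2** *(Overshoot and cohesion).* Consider either the open loop with $\omega(0)\in[-2,2]^n$ and $\Delta=4M$, or the closed loop with a safe initial state, $\bar\omega\le\gamma$ and $\Delta=2M\bar\omega$.

(i) Over any time interval on which $z_i\le z_j$, the difference $\theta_i-\theta_j$ grows by at most $\Delta$.

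(ii) If $\Delta<\mu/2$ and at some time all angles lie in an arc shorter than $\ell_0=(\pi+\mu)/2$, then all angle differences remain bounded.

*Proof.* (i) In open loop, $[-2,2]^n$ is invariant because $|z_i|<3/2$. So in both cases $M|\omega_i-\omega_j|\le\Delta$ at all times.

In both cases, moreover, $M\dot\omega_i=-\omega_i+G(\omega_i,z_i)$, with $G$ nonincreasing in its first argument and nondecreasing in its second. In closed loop this follows from (2), since $\phi'\le-\gamma/\bar\omega\le-1$ on $(\omega^{\rm thr},\bar\omega]$. While $z_i\le z_j$, the positive part of $\omega_i-\omega_j$ therefore decays at least as fast as $e^{-t/M}$. Integrating gives (i).

(ii) Choose lifts of diameter less than $\ell_0$, and let $\ell=\ell_0+\mu/2$. Suppose that the diameter reaches $\ell$ for a first time. Then some $d=\theta_i-\theta_j$ has just crossed $[\ell_0,\ell]$. During this crossing, every angle is within $\ell-\ell_0/2<\pi/2$ of $\theta_j+d/2$. By (7),
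$$z_i-z_j\le2\nu-2\sin\tfrac{\ell_0}2\cos\big(\ell-\tfrac{\ell_0}2\big)=1-\mu-\cos\mu+\sin\tfrac\mu2\le0.$$
This contradicts (i), because $\ell-\ell_0>\Delta$. ∎

### B. Almost global stability without control

The uncontrolled model also has solutions in which two incoherent groups rotate against each other, as in [10, Example 2.2]. We show that all nonconvergent solutions together form a null set. The proof refines the volume argument of [10] with a singular density, in the spirit of Rantzer [14]. The density is built from the pairwise sines used by Watanabe and Strogatz [15].

**Proposition V.3** *(Open loop).* If $\nu\in(0,1/2)$ and $M\le\mu/(200n^2)$, the open loop of $\mathcal K_n(\nu,M)$ is almost globally stable.

*Proof.* Every trajectory enters $\mathbb T^n\times[-2,2]^n$ and stays there, and the flow preserves null sets. By Fubini's theorem and Lemmas III.1, V.1 and V.2, it suffices to prove the following claim. For each fixed $\omega(0)\in[-2,2]^n$ and almost every $\theta(0)$, the angles lie at some time in an arc shorter than $\ell_0$.

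Let $a_i(t)=\int_0^th_i$, so that $|a_i|\le t$. Below, $O(1)$ terms may depend on the initial state.

*Step 1: volume.* Let $\Phi_t:\theta(0)\mapsto\theta(t)$. Its Jacobian solves the equation of Lemma II.2 with $K=Dz$. By (6),
$$\log\det D\Phi_t\ge t-\sum_{m=1}^na_m-16nMt-O(1).\tag{8}$$
The map $\Phi_t$ is a local diffeomorphism of $\mathbb T^n$ homotopic to the identity. It is thus a covering of degree one, that is, a diffeomorphism.

*Step 2: pairs.* For $i\ne j$ in the same group, let $y_{ij}=\sin\frac{\theta_i-\theta_j}2$. From (7),
$$M\ddot y_{ij}+\dot y_{ij}=-\Big[\frac{h_i+h_j}2+\frac M4(\omega_i-\omega_j)^2\Big]y_{ij}.$$
The bracket has modulus at most $2$, and its second term is nonnegative. Lemma II.2 gives
$$\log|y_{ij}(t)|\le-\frac{a_i+a_j}2+16Mt+O(1).\tag{9}$$

*Step 3: a singular density.* Pick generators $i\ne j$ and loads $k\ne l$. Arrange all generators in a path with ends $i,j$, and all loads in a path with ends $k,l$. Let $Y(\theta)$ be the product of the factors $|y|$ over the $n-2$ edges of these two paths. Summing (9) gives
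$$-\log Y(\theta(t))\ge\sum_{m=1}^na_m-\frac{a_i+a_j+a_k+a_l}2-16nMt-O(1).\tag{10}$$

For uniform $\theta$, the differences along the edges of a forest are independent and uniform. Hence $Y^{-q}$ is integrable for $0<q<1$, and by Step 1
$$\int_{\mathbb T^n}(Y\circ\Phi_t)^{-q}\det D\Phi_t=\int_{\mathbb T^n}Y^{-q}<\infty\qquad\text{for all }t.$$
Divide by $t^2$ and sum over positive integers $t$. The resulting series has finite integral, so it converges almost everywhere. For almost every $\theta(0)$ and all such $t$, therefore,
$$\log\det D\Phi_t-q\log Y(\theta(t))\le2\log t+O(1).$$
Inserting (8) and (10) yields
$$\frac{a_i+a_j+a_k+a_l}2\ge\big(1-32nM-(1-q)(n+2)\big)t-o(t).$$
This extends to real $t$ because the $a_m$ are Lipschitz. Let $q\uparrow1$ along a sequence. For almost every $\theta(0)$ and every choice of the four ends,
$$\liminf_{t\to\infty}\frac{a_i+a_j+a_k+a_l}{2t}\ge1-32nM.\tag{11}$$

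*Step 4: conclusion.* Suppose that (11) holds but the angles never lie in an arc shorter than $\ell_0$. At every time some angle is then more than $\pi/4$ from $\psi$, so $h_m\le R\le1-1/(4n)$ for all $m$. By (11), every pair in the same group satisfies
$$\liminf_{t\to\infty}\frac{a_i+a_j}{2t}\ge\frac1{4n}-32nM>16M.$$
By (9), the diameter of each group on the circle tends to zero. The distance between the two groups must then have lower limit at least $\ell_0$. Therefore
$$\limsup_{t\to\infty}2R^2\le1+\cos\ell_0=1-\sin(\mu/2)\le1-\mu/4.$$
On the other hand, averaging (11) over all choices of ends and using $\langle h_i\rangle=R^2$ gives
$$\liminf_{t\to\infty}\frac1t\int_0^t2R^2\ge1-32nM>1-\mu/4.$$
This contradiction proves the claim. ∎

### C. The exponent under control

By Proposition IV.2 and (5), a narrow band prevents synchronization when each group's own order parameter starts below $\nu$ by a fixed margin. The next result shows that, at light loading, a coherence just above $\nu$ suffices for well-spread angles. Its last two steps follow the majority-cluster method of [10], [11].

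**Proposition V.4** *(Synchronization above the critical coherence).* There is an absolute constant $\nu_0>0$ with the following property. Let $0<\nu\le\nu_0$, $r>\nu$ and $\gamma>0$. For every sufficiently small $\epsilon>0$ there is $\omega_*>0$, independent of $n$, $M\le1$ and the threshold, such that for $\bar\omega\le\omega_*$ the closed-loop angle differences remain bounded from every safe initial state satisfying:

(a) $R\ge r-\epsilon$;

(b) $|\langle\sigma_ie^{\imath\theta_i}\rangle|\le\epsilon$;

(c) every arc $J$ contains a fraction at least $|J|/8-\epsilon$ of each group.

*Proof.* Let $\beta=10^{-3}$ and $\nu_0=\beta^3/32$. These constants are not optimized. Choose $\chi_0\in(0,1/5]$ with $r\cos\chi_0>\nu$. Take any $\epsilon\le\min\{\nu,\chi_0/48\}$ small enough that $(r-2\epsilon)\cos(\chi_0+20\epsilon)>\nu+\epsilon$. We require $\omega_*\le\min\{\gamma,\epsilon/4\}$.

Use the time $s=\bar\omega t$, with primes for $d/ds$. Then $v_i=\theta_i'\in[-1,1]$ and $|z_i'|\le2$. If $\pm z_i(s)\ge\epsilon$ and $s\ge\epsilon$, then $\pm z_i\ge\epsilon/2$ on $[s-\epsilon/4,s]$. Lemma IV.1 with $\eta=\epsilon/4$ gives
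$$1\mp v_i(s)\le2\exp\big(-\epsilon\min\{\gamma,\epsilon/4\}/(8\bar\omega^2)\big).$$
For small enough $\omega_*$, therefore,
$$s\ge\epsilon\ \text{ and }\ \pm z_i\ge\epsilon\quad\Longrightarrow\quad\pm v_i\ge1-\epsilon.\tag{12}$$
While $R>0$ we also have
$$R'=-\langle v_i\sin(\theta_i-\psi)\rangle.\tag{13}$$

*Step 1: $R$ reaches $\beta$.* For $s\in[\epsilon,1/25]$, let $\chi=\chi_0+20s$, so that $\chi\le1$ and $\cos\chi\ge1/2$. We claim that on this interval
$$R>(\nu+\epsilon)/\cos\chi.\tag{14}$$
This holds at $s=\epsilon$ by (a) and the choice of $\epsilon$. Put $x_i=\sigma_i\sin(\theta_i-\psi)$. Then $\sigma_iz_i=\nu-Rx_i$, and (13) reads
$$R'=-\langle x_i\rangle+\langle x_i(1-\sigma_iv_i)\rangle.$$
Each angle has moved by at most $s$, so (b) gives $|\langle x_i\rangle|\le\epsilon+s$. While (14) holds, the terms of the second average satisfy the following bounds.

- If $x_i\le0$, then $\sigma_iz_i\ge\epsilon$, and the term is at least $-\epsilon$ by (12).
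- If $x_i>0$, the term is nonnegative.
- If $x_i\ge\cos\chi$, then $\sigma_iz_i\le-\epsilon$, and the term is at least $1/2$ by (12).

For each group, the last condition describes an arc of length $2\chi$. This arc contains all buses of the group that started in the concentric arc of length $2(\chi-s)$. By (c), their fraction is at least $(\chi-s)/4-\epsilon$. Hence
$$R'\ge\frac\chi8-\frac{9s}8-3\epsilon\ge\frac\chi{16}.$$
The right-hand side of (14) has derivative at most $80(\nu+\epsilon)\chi<\chi/16$, so (14) persists. Integrating,
$$R(1/25)\ge\nu+\int_\epsilon^{1/25}\tfrac54s\,ds\ge\beta.$$

*Step 2: a majority cluster forms.* Let $S=\langle|\sin(\theta_i-\psi)|\rangle$. By (12), a bus with $R|\sin(\theta_i-\psi)|\ge2\nu$ contributes at least $\frac12|\sin(\theta_i-\psi)|$ to the average in (13). Any other bus contributes at least $\frac12|\sin(\theta_i-\psi)|-3\nu/R$. Thus
$$R'\ge S/2-3\nu/R.$$
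While $R\ge\beta$ and $S>8\nu/\beta$, this gives $R'\ge\nu/\beta$. Since $R\le1$, there is a time at which $R\ge\beta$ and $S\le8\nu/\beta$.

At that time, let $\mathcal A$ be the set of buses within distance $\beta$ of $\psi$, and let $\alpha=|\mathcal A|/n$. For $\beta\le|x|\le\pi$,
$$1+\cos x=|\sin x|\cot(|x|/2)\le2|\sin x|/\beta.$$
Averaging over the buses gives $1+R\le2\alpha+2S/\beta$. Therefore $2\alpha-1\ge\beta-16\nu/\beta^2\ge\beta/2$.

*Step 3: the cluster holds every bus.* Choose lifts for which $\mathcal A$ has diameter at most $2\beta$ at that time. Consider the subsequent period during which its diameter is at most $4\beta$. Let $j\in\mathcal A$, and let $i$ be any bus with $\theta_i-\theta_j\equiv d$, where $2\beta\le|d|\le4\beta$. The average in (7) is at least
$$\alpha\cos6\beta-(1-\alpha)\ge\beta/2-18\beta^2\ge\beta/4.$$
Since $2\sin(|d|/2)\ge\beta$ and $\beta^2/4>2\nu$, the sign of $z_i-z_j$ is opposite to that of $d$.

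We have $\Delta=2M\bar\omega<2\beta$. By Lemma V.2(i), $\theta_i-\theta_j$ can therefore neither cross an interval $[2\beta,4\beta]+2\pi k$ upward nor cross an interval $[-4\beta,-2\beta]+2\pi k$ downward. Taking $i\in\mathcal A$ shows that the diameter of $\mathcal A$ never reaches $4\beta$. Taking $i$ arbitrary then shows that all differences are bounded. ∎

The main result combines these propositions.

**Theorem V.5** *(Exponential collapse of the basin).* Consider $\mathcal K_n(\nu,M)$ with $\nu\in(0,1/2)$, and fix $\gamma,\zeta>0$. There exist $\omega_*>0$ and $n_*$, depending only on $\nu$, $\gamma$ and $\zeta$, such that the following hold for all even $n\ge n_*$, all $M\le1$, all $\bar\omega\le\omega_*$ and every common threshold.

(i) If $M\le(1-2\nu)/(200n^2)$, the open loop is almost globally stable.

(ii) The closed loop satisfies $4^{-n}\le\mathcal B\le e^{-n(I(\nu)-\zeta)}$.

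(iii) If $\nu\le\nu_0$, then also $\mathcal B\ge e^{-n(I(\nu)+\zeta)}$.

*Proof.* Statement (i) is Proposition V.3.

For (ii), fix $\delta\in(0,1/2)$. Since $C_i=1$ and $M\le1$, condition (3) holds for all small $\bar\omega$, uniformly in $n$. The right-hand side of (5) is the same for every $i$. Proposition IV.2 and Lemma II.1 give
$$\mathcal B\le k^2\exp\Big(-nI\big((1-\delta)\nu\cos(\pi/k)\big)\Big),\qquad k\ge3.\tag{15}$$
Choosing $\delta$ small, $k$ large and then $n_*$ large proves the upper bound. For the lower bound, all angles start in $[0,\pi/2]$ with probability $4^{-n}$. For small $\bar\omega$, almost all such states converge to the operating point by Lemmas V.2(ii), V.1 and III.1.

For (iii) we use Cramér's change of measure. Pick $r\in(\nu,2\nu)$ with $I(r)\le I(\nu)+\zeta/3$, and let $\kappa$ solve $L'(\kappa)=r$. Then $\kappa<1/10$, so the probability density $g(x)=e^{\kappa\cos x-L(\kappa)}/(2\pi)$ is at least $1/8$. Take $\epsilon\le\zeta/3$ as in Proposition V.4. Let $\mathcal G$ be the set of angle vectors that satisfy (b), (c) and $|\langle\cos\theta_i\rangle-r|\le\epsilon$. The last condition implies (a).

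If the angles are independent with density $g$, then $\mathcal G$ has probability tending to one, by the law of large numbers and the Glivenko–Cantelli theorem. On $\mathcal G$, the density of this law relative to the uniform law is at most
$$e^{n(\kappa(r+\epsilon)-L(\kappa))}=e^{n(I(r)+\kappa\epsilon)}.$$
For large $n$, the uniform probability of $\mathcal G$ is thus at least $\frac12e^{-n(I(\nu)+2\zeta/3)}\ge e^{-n(I(\nu)+\zeta)}$. Proposition V.4 and Lemmas V.1 and III.1 complete the proof. ∎

**Remark V.6** *(A concrete instance).* Take $n=200$, $\nu=0.4$, $\gamma=2$, $\bar\omega=0.019$ and $M\le2.5\times10^{-8}$. By Proposition V.3, the uncontrolled network converges with probability one. Evaluating (15) with $\delta=0.1$, $k=8$ and $I(r)\ge r^2$ gives $\mathcal B<2\times10^{-8}$. Rescaling time turns $\bar\omega$ into any prescribed value, with corresponding changes in the threshold, inertia and damping. •

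**Remark V.7** *(Here the loss is due to the design).* Under the hypotheses of Proposition V.3, apply the droop law $u_i=-k\omega_i$ at every bus, with $k\ge3/(2\bar\omega)$. The band is then invariant. After rescaling time, the system is the open loop of $\mathcal K_n(\nu,M/(1+k)^2)$, so it is almost globally stable. On this network, a safe distributed controller can therefore improve the basin of (2) by an exponential factor. Unlike (2), this law is not idle near the nominal frequency. •

## VI. A limit for every controller

This section shows that no redesign helps in general when only some buses are controlled, as [1] allows. The construction uses the classical running solutions of a pendulum with constant torque [16].

**Theorem VI.1** *(Unavoidable collapse under partial actuation).* Let $\rho\in(0,1)$ and $\bar\omega>0$. There are $c>0$ and, for each $m\ge1$, a tree network with $2m$ buses, $m$ of them controlled, with the following properties.

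(i) Degrees are at most three, the bus and line parameters do not depend on $m$, and at the operating point each line carries at most a fraction $\rho$ of its capacity.

(ii) The open loop is almost globally stable.

(iii) Outside a set of safe initial states of probability at most $e^{-cm}$, every locally integrable input that keeps the controlled frequencies in $[-\bar\omega,\bar\omega]$ makes some line angle tend to infinity.

*Proof.* We choose a small $\epsilon<\min\{\rho,1-\rho\}/6$, depending only on $\rho$. By rescaling time, it suffices to treat $\bar\omega=\epsilon$.

Take a path of $m$ uncontrolled buses with inertia $1$, damping $\epsilon$ and injection $\rho$, joined by lines of susceptance $\epsilon$. To each of them attach a controlled leaf with inertia $\epsilon^5$, damping $\epsilon^2$ and injection $-\rho$, through a line of susceptance $1$. This gives (i).

For one such pair, let $\lambda$ be the line angle, $\omega$ the frequency of the path bus and $v$ that of the leaf. Then
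$$\dot\lambda=\omega-v,\qquad\dot\omega=\rho-\sin\lambda-\epsilon\omega+\xi,\qquad|\xi|\le2\epsilon,\tag{16}$$
where $\xi$ is the inflow from the path.

(ii) In open loop, $\epsilon^5\dot v=-\epsilon^2v-\rho+\sin\lambda$. Eventually $|\omega|\le3/\epsilon$ and $|v|\le2/\epsilon^2$. The variable $y=\lambda-\epsilon^3v$ satisfies $\epsilon^2\dot y=\epsilon^2\omega+\rho-\sin\lambda$, so eventually
$$|y-\lambda|\le2\epsilon,\qquad|\epsilon^2\dot y-(\rho-\sin y)|\le5\epsilon<1-\rho.$$
Thus $\dot y<0$ at $y\equiv\pi/2$ and $\dot y>0$ at $y\equiv-\pi/2$. Each $\lambda$ is therefore bounded, and so is $p^T\theta$, which is $\rho$ times their sum.

On a tree, the injections determine the equilibrium flows, so there are finitely many equilibria. Each one other than the operating point has a line with negative cosine. The indicator vector $x$ of one side of that line satisfies $x^TDz\,x>0$. Lemma III.1 gives (ii).

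(iii) We use only (16) and $|v|\le\epsilon$. Let $H=\omega^2/2-\cos\lambda$. Where $H=2$ and $\omega>0$, we have $\sqrt2\le\omega\le\sqrt6$, and
$$\dot H=\omega(\rho-\epsilon\omega+\xi)-v\sin\lambda\ge\sqrt2(\rho-5\epsilon)-\epsilon>0.$$
Hence $\mathcal R=\{H\ge2,\ \omega>0\}$ is invariant under every such input. In $\mathcal R$ we have $\dot\lambda\ge\sqrt2-\epsilon>1$.

For $\epsilon=0$, system (16) is a conservative pendulum with potential $W(\lambda)=-\rho\lambda-\cos\lambda$. This potential has a local maximum at $\lambda_u=\pi-\arcsin\rho$, and each subsequent maximum is lower by $2\pi\rho$. Choose a compact interval $J$ of positive length, slightly to the right of $\lambda_u$, on which $W'<0$ and $W>W(\lambda_u)-2\pi\rho$.

Released from rest at $\lambda_0\in J$, the pendulum moves to the right forever, and $H=\rho(\lambda-\lambda_0)-\cos\lambda_0$ increases to infinity. By compactness, there is a time $T$ at which $H>3$ and $\omega>0$ for all $\lambda_0\in J$. By Grönwall's inequality, for small $\epsilon$ every solution of (16) with $\lambda(0)\in J$, $|\omega(0)|\le\epsilon$ and $|v|\le\epsilon$ lies in $\mathcal R$ at time $T$.

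The $m$ initial leaf-line angles are independent and uniform. They all avoid $J$ with probability $(1-|J|/2\pi)^m$, which proves (iii). ∎

## VII. Conclusions

We have shown that the preservation of global stability in [1] does not carry over to sinusoidal power flows. On a complete network with small inertia and a narrow common band, the barrier controller reduces the basin stability from one to an exponentially small value. On suitable partially controlled trees, every controller that enforces the band does so.

Three questions remain open. We proved that the exponent $I(\nu)$ is exact only for small $\nu$, and do not know whether it is exact up to $\nu=1/2$. We do not know whether the inertia bound in Proposition V.3 can be made independent of $n$. It also remains to decide whether, with all buses controlled and a common band, a controller that is idle near the nominal frequency can always preserve almost global stability.

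## References

[1] Y. Zhang and J. Cortés, "Distributed transient frequency control in power networks," in *IEEE Conf. on Decision and Control*, 2018. arXiv:1809.07176.

[2] Y. Zhang and J. Cortés, "Distributed transient frequency control for power networks with stability and performance guarantees," *Automatica*, vol. 105, 2019. arXiv:1809.05642.

[3] Y. Zhang and J. Cortés, "Model predictive control for transient frequency regulation of power networks," *Automatica*, vol. 123, 2021. arXiv:1901.07543.

[4] Z. Yuan, C. Zhao, and J. Cortés, "Reinforcement learning for distributed transient frequency control with stability and safety guarantees," *Systems & Control Letters*, vol. 185, 2024.

[5] D. Ajeyemi and E. Dall'Anese, "Decentralized control barrier function filters for frequency containment with inverters," arXiv:2611.34558, 2026.

[6] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Transactions on Automatic Control*, vol. 62, no. 8, 2017.

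[7] M. F. Reis, A. P. Aguiar, and P. Tabuada, "Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria," *IEEE Control Systems Letters*, vol. 5, no. 2, 2021.

[8] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv preprint, 2025.

[9] P. J. Menck, J. Heitzig, J. Kurths, and H. J. Schellnhuber, "How dead ends undermine power grid stability," *Nature Communications*, vol. 5, no. 3969, 2014.

[10] S.-Y. Ha and S. W. Ryoo, "Asymptotic phase-locking dynamics and critical coupling strength for the Kuramoto model," *Communications in Mathematical Physics*, vol. 377, 2020. arXiv:2004.05252.

[11] H. Cho, J.-G. Dong, S.-Y. Ha, and S.-Y. Ryoo, "Quantitative relaxation dynamics from generic initial configurations in the inertial Kuramoto model," arXiv:2503.00720, 2025.

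[12] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[13] F. Dörfler and F. Bullo, "On the critical coupling for Kuramoto oscillators," *SIAM Journal on Applied Dynamical Systems*, vol. 10, no. 3, 2011.

[14] A. Rantzer, "A dual to Lyapunov's stability theorem," *Systems & Control Letters*, vol. 42, no. 3, 2001.

[15] S. Watanabe and S. H. Strogatz, "Constants of motion for superconducting Josephson arrays," *Physica D*, vol. 74, 1994.

[16] M. Levi, F. C. Hoppensteadt, and W. L. Miranker, "Dynamics of the Josephson junction," *Quarterly of Applied Mathematics*, vol. 36, 1978.
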